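# Wall area sets a sharp limit on the information gained from receptor zones in steady incompressible airflow

Claude

*Autonomous unpublished manuscript*

**Abstract.** Odorants are absorbed at different places in the nose, so receptors arranged in zones can transmit more information than mixed ones. Sen and Zwicker showed this for a straight duct. We determine how much any other cavity can add. We keep their linear Gaussian model with one odorant per receptor type, but allow arbitrary three-dimensional shapes and steady incompressible flows. If all odorants have the same diffusivity, no cavity outperforms an ideal exponential duct with the same absorbing area and throughput. If diffusivities span a range, the largest gain over all odorant sets at high signal-to-noise ratio is $\frac12\log_2\ln\mathcal A+\text{const}+o(1)$ bits per receptor type as the dimensionless area $\mathcal A$ grows, and we find the constant. For two odorants with diffusivities $D_1\neq D_2$, the smallest fraction that misses its receptors is $\mathcal A^{-\beta+o(1)}$ with $\beta=\sinh^2[\frac14\ln(D_1/D_2)]$. Both asymptotic limits are reached by cascades with pumped recirculation and unrestricted volume.

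---

Inhaled odorants are absorbed as air passes through the nose, and chemically different odorants leave different patterns on its walls [1]. Olfactory receptors are also distributed unevenly, with different types expressed in different zones [2, 3]. Whether the zones exploit the patterns has long been debated [4]. Information theory makes this question quantitative, as it has done for receptor abundances [5]. Sen and Zwicker [6] modeled the nose as a straight duct in which concentrations decay exponentially. Their numerical optimization produced zones ordered by decay length. They left open how the result changes in other geometries, and simulations of individual noses cannot tell how much remains to be gained.

Here we optimize the shape, the flow, and the receptor layout together, within their steady linear model with one odorant per receptor type. We show that geometry cannot improve on an ideal duct when odorants differ only in adsorption. Differences in diffusivity permit an unbounded improvement, but at a steep cost in absorbing area. We determine this cost by bounds that hold in every cavity and by constructions that match them asymptotically.

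Related trade-offs between dissipation and discrimination are known for isotope separation [7], for migration in external fields [8], and for the linear response of Markov processes [9, 10]. Those results concern separative power or variances. To our knowledge, they do not give the constant or the finite-ratio exponent found below.

## I. RESULTS

We first express the information through capture fractions and treat equal diffusivities in Secs. A and B. We then derive the limits for unequal diffusivities in Secs. C–E. The appendices contain the proofs.

### A. The cavity enters the information only through capture fractions

A *cavity* consists of a bounded Lipschitz domain $\Omega\subset\mathbb R^3$, a bounded steady incompressible velocity field $\mathbf u$, and an absorbing part $\Gamma$ of the boundary with area $A$. The outward normal velocity is bounded and has positive and negative parts $u_{\rm out}$ and $u_{\rm in}$. Both integrate to the throughput $Q>0$.

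An odorant has a diffusivity $D$ and an adsorption coefficient $\gamma$. Its concentration $c$, relative to the ambient value, obeys

$$
\mathbf u\cdot\nabla c=D\nabla^2c\ \text{ in }\Omega,\qquad -D\partial_\nu c=\gamma 1_\Gamma c+u_{\rm in}(c-1)\ \text{ on }\partial\Omega ,\tag{1}
$$

where $\nu$ is the outward normal. The inlet thus supplies exactly the odorant carried by the incoming air [11]. The function $p=\gamma c/Q$ is the density with which inhaled molecules are deposited on $\Gamma$.

We consider $N$ odorants, each with its own receptor type. A *layout* consists of densities $n_i\ge0$ on $\Gamma$, in units of the maximal density $n_{\max}$, with $\sum_i n_i\le1$. The *capture fraction* of odorant $i$ is

$$
f_i=\int_\Gamma n_i\,p_i .
$$

As in Ref. [6], ambient concentrations are independent Gaussians, receptors respond linearly to the concentration at the wall, and each glomerulus adds independent Gaussian noise of fixed variance. Let $\zeta_i$ be the signal-to-noise ratio of one receptor at unit relative wall concentration. Since $\int_\Gamma n_ic_i=Qf_i/\gamma_i$, the information is

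$$
I=\frac12\sum_{i=1}^N\log_2\left(1+s_i^2f_i^2\right),\qquad s_i=\zeta_i n_{\max}Q/\gamma_i .\tag{2}
$$

At fixed throughput, $s_i$ does not depend on the geometry.

Our reference is an evenly mixed array in a cavity that absorbs everything, so that $f_i=1/N$. As all $s_i\to\infty$, the gain per type over this reference tends to

$$
\Delta=\frac1N\sum_i\log_2(Nf_i)\le\log_2\sum_if_i .\tag{3}
$$

We let the odorants range over $D\in[D_{\min},D_{\max}]$ and $\gamma\in[\gamma_{\min},\gamma_{\max}]$, with all endpoints positive and finite, and define

$$
\delta=\ln\frac{D_{\max}}{D_{\min}},\qquad K=1+\frac1e\ln\frac{\gamma_{\max}}{\gamma_{\min}} .
$$

The *sorting capacity* $C(\mathcal A)$ is the supremum of $\sum_if_i$ over all finite odorant sets in these ranges, all layouts, and all cavities with $\gamma_{\max}A/Q\le\mathcal A$.

The supremum of $\Delta$ over the same choices is exactly $\log_2C(\mathcal A)$. Equation (3) gives one inequality. For the other, replace odorant $i$ by $\lceil Mf_i\rceil$ odorants with the same $D$ and $\gamma$, whose receptors share $n_i$ equally, and let $M\to\infty$.

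### B. The exponential duct is optimal for equal diffusivities

The *ideal duct* has a coordinate $\ell\in[0,A/Q]$, area element $Q\,d\ell$, and concentrations $c_i=e^{-\gamma_i\ell}$. It is the duct of Ref. [6] when diffusion across the gap is fast. It is also a limit of cavities, namely of chains of mixed chambers (Appendix C).

**Theorem 1.** *Suppose that all odorants have the same diffusivity. For every cavity and layout, there is a layout of the ideal duct with the same $A$ and $Q$ in which every $f_i$ is at least as large. This layout consists of consecutive zones ordered by decreasing $\gamma_i$.*

Folds, branches, and eddies therefore add no information in this case, at any signal-to-noise ratio. The proof in Appendix A orders molecules by their accumulated contact with the wall, following the encounter-based description of surface reactions [12].

For given deposits, the largest value of $\sum_if_i$ is $\int_\Gamma\max_ip_i$, which is known in coding theory as the Shtarkov sum [13]. For exponential deposits it is bounded by the standard integral

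$$
\int_0^\infty\max_{\gamma_{\min}\le\gamma\le\gamma_{\max}}\gamma e^{-\gamma\ell}\,d\ell=\Bigl(1-\frac1e\Bigr)+\frac1e\ln\frac{\gamma_{\max}}{\gamma_{\min}}+\frac1e=K .\tag{4}
$$

The three terms come from $\ell$ below, within, and above $[1/\gamma_{\max},1/\gamma_{\min}]$. Exponential profiles with a fixed range of decay lengths thus give a bounded gain, however long the duct is.

### C. Wall area limits sorting by diffusivity

Unequal diffusivities allow a cavity to send odorants along different routes. The next result limits this mechanism for all shapes and flows.

**Theorem 2.** *For every $\mathcal A>0$ and $m\ge1$,*

$$
C(\mathcal A)\le\Bigl(K+\frac1m\Bigr)\left[1+\frac\delta2\left(1+\sqrt{\frac{\ln(1+m\mathcal A)}{\pi}}\right)\right].\tag{5}
$$

The intuition is that diffusivity only matters where there are concentration gradients. Using a gradient dilutes the odorant, and an odorant diluted by much more than $\mathcal A$ can no longer be collected by the available wall. Appendix B turns this into a bound on the response of the deposit to $\ln D$.

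The human parameters tabulated in Ref. [6] give $\delta=\ln10$, $\gamma_{\max}/\gamma_{\min}=10^5$, and $\mathcal A\le3400$. With $m=10$, Eq. (5) yields $C<23$. No cavity with this ratio of area to throughput gains more than $4.6$ bits per type at high signal-to-noise ratio, whereas perfect sorting of 300 odorants would gain $8.2$ bits. With a million times more area, we still have $C<29$.

### D. A cascade reaches the limit

**Theorem 3.** *Fix the odorant ranges, with $\delta>0$. As $\mathcal A\to\infty$,*

$$
C(\mathcal A)=(1+o(1))\,K\delta\sqrt{\frac{\ln\mathcal A}{4\pi}} .\tag{6}
$$

*The largest gain at high signal-to-noise ratio is therefore*

$$
\frac12\log_2\ln\mathcal A+\log_2\frac{K\delta}{\sqrt{4\pi}}+o(1)
$$

*bits per receptor type.*

The upper bound is Eq. (5) with $m=\ln\mathcal A$. The matching cavity, constructed in Appendix D, is a square lattice of chambers that acts as a Galton board. Links in one direction are stagnant tubes, whose conductance is proportional to $D$. Links in the other direction are countercurrent exchangers, whose conductance is proportional to $1/D$, as in Taylor dispersion [14]. Lattices that sort by diffusivity have also been designed for molecules driven by external fields [15].

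In our board, conductances grow geometrically from level to level, so dilution alone drives molecules across. With a suitable tuning stage, the exit position measures $\ln D$ with a Gaussian error of variance close to $2/\ln\mathcal A$. This parallels the plate number $\Delta\mu/2RT$ of Giddings [8], with $\ln\mathcal A$ in place of the potential drop $\Delta\mu/RT$. An exponential duct at each exit then sorts by adsorption and contributes the factor $K$.

### E. Two odorants separate with an exponent set by their diffusivity ratio

We finally ask how close a cavity can come to perfect capture. Fix two odorants, and let $\mathcal E(\mathcal A)$ be the infimum of $\max(1-f_1,1-f_2)$ over all layouts and all cavities with $\max(\gamma_1,\gamma_2)A/Q\le\mathcal A$.

**Theorem 4.** *If $D_1\ne D_2$, then for any fixed $\gamma_1,\gamma_2>0$, as $\mathcal A\to\infty$,*

$$
\mathcal E(\mathcal A)=\mathcal A^{-\beta+o(1)},\qquad\beta=\sinh^2\Bigl(\frac14\ln\frac{D_1}{D_2}\Bigr).\tag{7}
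$$

The proof is in Appendix E. Arbitrarily good separation is thus possible even when $\gamma_1=\gamma_2$, but it is expensive. For $D_1/D_2=2$ we have $1/\beta\approx33$, so asymptotically each halving of the error costs a factor of about $2^{33}$ in area.

## II. DISCUSSION

We determined how far the gain from receptor zones in Ref. [6] can be improved by changing the cavity. For equal diffusivities, the ideal duct with ordered zones is already optimal. For unequal diffusivities, other cavities achieve an unbounded gain, but it grows only as $\frac12\log_2\ln\mathcal A$. In particular, capturing a fixed fraction of each of $N$ odorants from fixed ranges requires an area exponential in $N^2$.

The bounds use only incompressibility, so they apply to every steady solution of the incompressible flow equations that meets our regularity assumptions. The matching constructions use more freedom. They prescribe recirculating flows without imposing a momentum balance, and they do not restrict volume or pumping power. We have not shown that pressure-driven laminar flow can reach Eqs. (6) and (7).

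Our information results assume one odorant per receptor type and do not cover broadly tuned receptors. The model also excludes transients within a sniff, transport along the mucus, and walls whose chemistry varies from place to place. A nose that sorts odorants better than Eq. (5) allows must rely on some effect outside the model.

## Appendix A: Absorption in stages

Integrals without a stated domain are over $\partial\Omega$. Incompressibility means that $\int_\Omega\mathbf u\cdot\nabla\psi=\int(u_{\rm out}-u_{\rm in})\psi$ for all $\psi\in W^{1,1}(\Omega)$. We interpret Eq. (1) as $B_\gamma(c,\psi)=\int u_{\rm in}\psi$ for all $\psi\in H^1(\Omega)$, where

$$
B_\gamma(v,\psi)=\int_\Omega\left(D\nabla v\cdot\nabla\psi+\psi\,\mathbf u\cdot\nabla v\right)+\gamma\int_\Gamma v\psi+\int u_{\rm in}v\psi .
$$

This form is coercive, because

$$
B_\gamma(v,v)=D\int_\Omega|\nabla v|^2+\gamma\int_\Gamma v^2+\frac12\int(u_{\rm in}+u_{\rm out})v^2 .\tag{A1}
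$$

Solutions therefore exist, are unique, and depend smoothly on $D$. If $B_\gamma(v,\psi)\ge0$ for all $\psi\ge0$, testing with the negative part of $v$ shows that $v\ge0$. Hence $0\le c\le1$. Testing with $\psi=1$ gives the mass balance

$$
\int_\Gamma p+\frac1Q\int u_{\rm out}c=1 .\tag{A2}
$$

Fix $\gamma_*\ge\gamma_{\max}$. For each $D$, define stages $c^{(k)}$ by

$$
B_{\gamma_*}(c^{(0)},\psi)=\int u_{\rm in}\psi,\qquad B_{\gamma_*}(c^{(k)},\psi)=\gamma_*\int_\Gamma c^{(k-1)}\psi\quad(k\ge1).\tag{A3}
$$

The positivity argument and induction give $c^{(k)}\ge0$ and $\sum_{j\le k}c^{(j)}\le1$. Put $p^{(k)}=\gamma_*c^{(k)}/Q$. Testing with $\psi=1$ shows that $\int_\Gamma p^{(k)}$ is at most $1$ for $k=0$ and does not increase with $k$. Thus

$$
\int_\Gamma p^{(k)}\le1,\qquad\sum_k\int_\Gamma p^{(k)}\le\gamma_*A/Q .\tag{A4}
$$

The stages are bounded in $H^1$ by coercivity. For $t=\gamma/\gamma_*$, the series $\sum_k(1-t)^kc^{(k)}$ therefore converges, and it solves Eq. (1) by substitution. Consequently,

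$$
p=\sum_{k\ge0}t(1-t)^kp^{(k)} .\tag{A5}
$$

**Proof of Theorem 1.** All odorants share the same stages. Let $t_i=\gamma_i/\gamma_*$ and $m_{ik}=\int_\Gamma n_ip^{(k)}$. For each $k$, give type $i$ an interval of length $m_{ik}/\gamma_*$, and lay these intervals end to end in order of increasing $k$. By Eq. (A4), they fit into the ideal duct, and those of stage $k$ lie in $\ell\le(k+1)/\gamma_*$. The new capture fraction of type $i$ is thus at least

$$
\sum_kt_im_{ik}e^{-t_i(k+1)}\ge e^{-t_i}\sum_kt_i(1-t_i)^km_{ik}=e^{-t_i}f_i .
$$

We next sort this layout by the exchange argument for monotone likelihood ratios [16]. Let $\gamma_1$ be the largest coefficient, and choose $\ell_1$ with $\int_0^{\ell_1}e^{-\gamma_1\ell}d\ell=\int_0^{A/Q}n_1e^{-\gamma_1\ell}d\ell$. Give $[0,\ell_1]$ to type 1. Beyond $\ell_1$, replace $n_1$ by $0$ and each other $n_j$ by $n_j+b_jn_1$, where

$$
b_j=\int_0^{\ell_1}n_je^{-\gamma_1\ell}d\ell\Big/\int_{\ell_1}^{A/Q}n_1e^{-\gamma_1\ell}d\ell .
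$$

If the denominator vanishes, no change is needed. The choice of $\ell_1$ ensures $\sum_jb_j\le1$. Type $j$ gains and loses equal amounts when measured with the weight $e^{-\gamma_1\ell}$. Its gain lies beyond its loss and $e^{(\gamma_1-\gamma_j)\ell}$ is nondecreasing, so $f_j$ does not decrease.

Repeating this step yields ordered zones. Finally, let $\gamma_*\to\infty$ along a sequence for which the zone boundaries converge. ∎

## Appendix B: Response of the deposit to diffusivity

We prove Theorem 2 with a convex functional adapted to the diffusion terms. Such functionals are used for reaction–diffusion systems [17]. Our choice is modeled on Bobkov's proof of the Gaussian isoperimetric inequality [18].

Put $\gamma_*=m\gamma_{\max}$, $a=m\mathcal A$, $\theta=\ln D$, and $w^{(k)}=\partial_\theta c^{(k)}$. Differentiating Eq. (A3) gives

$$
B_{\gamma_*}(w^{(k)},\psi)+D\int_\Omega\nabla c^{(k)}\cdot\nabla\psi=\gamma_*\int_\Gamma w^{(k-1)}\psi,\qquad w^{(-1)}=0 .\tag{B1}
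$$

Let $h$ solve $hh''=1/4$ with $h(0)=1/a$ and $h'(0)=0$. It is convex and increasing on $[0,1]$, and it satisfies $2h'^2=\ln(ah)$. With a standard normal variable $Z$ of density $\phi$, define

$$
\Phi(c,w)=\mathbb E\,|w+h(c)Z|-\frac{\sqrt{2/\pi}}{a} .
$$

Then $\Phi(0,0)=0$, $\Phi\ge0$, and $\Phi\ge|w|-\sqrt{2/\pi}/a$. Writing $z=w/h$ and $\sigma=zh'$, we have $\Phi_w=\mathbb E\,\mathrm{sgn}(z+Z)$ and $\Phi_c=2\phi(z)h'$. It follows that

$$
\begin{pmatrix}\Phi_{cc}&\Phi_{cw}\\ \Phi_{cw}&\Phi_{ww}\end{pmatrix}=\frac{2\phi(z)}h\begin{pmatrix}\frac14+\sigma^2&-\sigma\\-\sigma&1\end{pmatrix}.
$$

Thus $\Phi$ is convex, with bounded first and second derivatives on $[0,1]\times\mathbb R$.

Let $\mathbf v_k=(c^{(k)},w^{(k)})$. Test Eq. (A3) with $\Phi_c(\mathbf v_k)$ and Eq. (B1) with $\Phi_w(\mathbf v_k)$, and add. The diffusion terms give $D$ times the integral of

$$
\nabla c\cdot\nabla\Phi_c+(\nabla w+\nabla c)\cdot\nabla\Phi_w=\frac{2\phi(z)}h\left|\nabla w+\left(\tfrac12-\sigma\right)\nabla c\right|^2\ge0 .
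$$

The advection terms give $\int(u_{\rm out}-u_{\rm in})\Phi(\mathbf v_k)$.

The inlet and wall terms have the form $(\mathbf v_k-\mathbf v')\cdot\Phi'(\mathbf v_k)$, which is at least $\Phi(\mathbf v_k)-\Phi(\mathbf v')$ by convexity. At the inlet, $\mathbf v'=(1,0)$ for $k=0$ and $\mathbf v'=0$ otherwise. On $\Gamma$, $\mathbf v'=\mathbf v_{k-1}$, with $\mathbf v_{-1}=0$. Dropping the nonnegative diffusion and outlet terms, we obtain

$$
\gamma_*\int_\Gamma\Phi(\mathbf v_k)\le\gamma_*\int_\Gamma\Phi(\mathbf v_{k-1})\le\dots\le\gamma_*\int_\Gamma\Phi(\mathbf v_0)\le Q\,\Phi(1,0).
$$

Here $\Phi(1,0)=\sqrt{2/\pi}\,H$ with $H=h(1)-h(0)$. Since $\gamma_*A/Q\le a$, this implies $\int_\Gamma|\partial_\theta p^{(k)}|\le\sqrt{2/\pi}\,(H+1)$.

To bound $H$, put $\Lambda=\ln(1+a)$. Convexity of $h$ gives $H\le h'(1)$, so

$$
2H^2\le\ln(1+aH)\le\Lambda+\ln\max(1,H)\le\Lambda+H/e .
$$

Hence $H\le\sqrt{\Lambda/2}+1/(2e)$, and

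$$
\int_\Gamma|\partial_\theta p^{(k)}|\le1+\sqrt{\Lambda/\pi} .\tag{B2}
$$

A function on an interval is at most half the sum of its two endpoint values and its total variation. Applying this in $\theta$, Eqs. (A4) and (B2) give

$$
\int_\Gamma\max_ip_i^{(k)}\le1+\frac\delta2\left(1+\sqrt{\Lambda/\pi}\right),
$$

where $p_i^{(k)}$ is stage $k$ at diffusivity $D_i$.

The coefficient of stage $k$ in Eq. (A5) is at most $G(k)=\max_t te^{-tk}$, where $t$ ranges over $[\gamma_{\min}/\gamma_*,1/m]$. The function $G$ decreases, so Eq. (4) gives

$$
\sum_kG(k)\le G(0)+\int_0^\infty G=\frac1m+K .
$$

Since $\sum_if_i\le\sum_kG(k)\int_\Gamma\max_ip_i^{(k)}$, Eq. (5) follows. ∎

## Appendix C: Networks are limits of cavities

A *network* is a finite connected graph of mixed chambers $v$ with concentrations $c_v$ and absorbing areas $a_v\ge0$. It has two kinds of edges:

- A *link* carries the net odorant flux $gD(c_v-c_{v'})$ or $(g/D)(c_v-c_{v'})$. We call the prefactor its conductance.
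- A *pipe* carries an air flow $q$ and the odorant flux $qc_v$ from $v$ to $v'$.

The throughput $Q$ enters at a root chamber and leaves from one chamber. Air is conserved in every chamber.

A molecule performs a random walk from the root. In chamber $v$, it chooses a link, an outgoing pipe, the outlet, or absorption, with weights equal to the conductance, $q$, $Q$, and $\gamma a_v$, respectively. The outlet is accessible from every chamber, so the walk terminates and the balance equations are nonsingular. They state that $c_v/Q$ times the total weight at $v$ is the expected number of visits to $v$. The absorbed fractions $\gamma a_vc_v/Q$ are thus the absorption probabilities of the walk.

**Lemma.** *For every network and finite odorant set, there are cavities with the same $A/Q$, and one absorbing patch per absorbing chamber, whose absorbed fractions converge to those of the network.*

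**Proof.** We first remove the links of conductance $g/D$. Join $v$ to $v'$ by two opposite lanes of $j$ nonabsorbing chambers each, both carrying an air flow $q$. Connect facing chambers by links of conductance $g_0D$.

Let $x_k$ and $y_k$ be the concentrations in the forward and return lanes, with $x_0=c_v$ and $y_{j+1}=c_{v'}$. The net flux $J$ obeys

$$
J=q(x_{k-1}-y_k)\quad(1\le k\le j+1),\qquad q(x_{k-1}-x_k)=g_0D(x_k-y_k)\quad(1\le k\le j).
$$

Eliminating $y_k$ and summing gives

$$
\frac{c_v-c_{v'}}J=\frac1q\left(1+\frac{jg_0D}{q+g_0D}\right).
$$

For $q=\sqrt{jg_0g}$ and $j\to\infty$, this tends to $D/g$, as required.

Next, represent every edge by a tube of unit length and cross section $g$, with uniform flow $q$ and a one-dimensional concentration profile. For $q=0$, the flux is $gD(c_v-c_{v'})$. For $q>0$, it is

$$
q\,\frac{c_v-e^{-q/gD}c_{v'}}{1-e^{-q/gD}},
$$

which tends to $qc_v$ as $g\to0$. The balance equations form a finite nonsingular system, so it suffices to realize any fixed network of such tubes.

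Thicken an embedding of the graph in $\mathbb R^3$, and cut a straight piece of unit length from each edge. This leaves fixed Lipschitz chambers with facing flat ends. Join them by cylinders of cross section $\varepsilon g$ that carry uniform flows $\varepsilon q$. Add absorbing patches of area $\varepsilon a_v$, and inlet and outlet patches of area proportional to $\varepsilon$ that carry the flow $\varepsilon Q$.

On each chamber, the prescribed normal velocity $u_\nu$ is bounded and has zero integral. The trace and Poincaré inequalities bound $|\int u_\nu\psi|$ by a constant times $\|\nabla\psi\|_{L^1}$ on that chamber. The Hahn–Banach theorem therefore supplies a bounded incompressible field with this normal velocity.

Let $\tilde c$ equal $c_v$ in chamber $v$ and the one-dimensional profile in each tube. Integration by parts in the tubes gives

$$
B_\gamma(\tilde c-c,\psi)=\varepsilon\sum_v\sum_Pb_P\langle\psi\rangle_P .
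$$

Here $P$ runs over the tube mouths, the absorbing patch, and the inlet of chamber $v$, and $\langle\psi\rangle_P$ is the mean over $P$. The coefficients $b_P$ are independent of $\varepsilon$. For each chamber they sum to zero, by conservation of air and odorant.

On each fixed chamber, the trace embedding $H^1\to L^4$ shows that $\langle\psi\rangle_P$ differs from the chamber mean by $O(\varepsilon^{-1/4})\|\nabla\psi\|_{L^2}$. The right-hand side is thus $O(\varepsilon^{3/4})\|\nabla\psi\|_{L^2}$.

Taking $\psi=\tilde c-c$ and using Eq. (A1) gives $\int_\Gamma(\tilde c-c)^2=O(\varepsilon^{3/2})$. Since $\Gamma$ has area $O(\varepsilon)$, we obtain $\int_\Gamma|\tilde c-c|=O(\varepsilon^{5/4})$. Dividing by the throughput $\varepsilon Q$, the absorbed fractions differ by $O(\varepsilon^{1/4})$. ∎

Copies placed in parallel restore the original throughput without changing $A/Q$.

## Appendix D: The cascade

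By the Lemma, it suffices to construct networks. We fix $r>1$ and a small $\eta>0$, and let $d\to\infty$.

**Boards.** A board of depth $d$, scale $W$, and reference $\theta_0$ has chambers $(x,y)\in\mathbb Z^2$ with $x+y\le d$ and $|x|+|y|\le d^2$. Its root is the origin, and its terminals are the chambers on level $x+y=d$. With $\vartheta=\ln D-\theta_0$, the links from $(x,y)$ to $(x+1,y)$ and to $(x,y+1)$ have conductances

$$
Wr^{x+y}e^{\vartheta}\qquad\text{and}\qquad Wr^{x+y}e^{-\vartheta}.
$$

These are proportional to $D$ and $1/D$, respectively.

Consider first the *free walk*, which uses these links without truncation. Each step changes the level by $X=\pm1$, where $\mathbb EX=\rho=(r-1)/(r+1)$. It changes $\xi=x-y$ by $XY$, where $Y=\pm1$ is independent of $X$ and $\mathbb EY=\tanh\vartheta$.

The time $T$ to reach level $d$ is a sum of $d$ independent passage times of mean $1/\rho$, whose law does not depend on $\vartheta$. Hence $T/d\to1/\rho$ in probability, and $\mathbb P(T>d^2)=O(1/d)$. Moreover,

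$$
\xi_T-d\tanh\vartheta=\sum_{j\le T}X_j(Y_j-\tanh\vartheta).
$$

Given the level steps, this is a sum of $T\ge d$ independent, bounded, centered terms of variance $\cosh^{-2}\vartheta$.

Label each terminal by $\hat\theta=\theta_0+\operatorname{artanh}(\xi/d)$, with an arbitrary label if $|\xi|\ge d$. The Berry–Esseen theorem and a Taylor expansion of $\operatorname{artanh}$ give

$$
\frac{\sqrt{\rho d}\,(\hat\theta-\theta)}{\cosh\vartheta}\Rightarrow Z,\qquad\text{uniformly for }|\vartheta|\le\delta .\tag{D1}
$$

**Columns.** A column is a loop of chambers through which a flow $q$ leaves a terminal and returns to it. Each chamber has absorbing area $q\,\Delta\ell$. An entering molecule is absorbed in the $k$th chamber with probability $\gamma\Delta\ell(1+\gamma\Delta\ell)^{-k}$, independently of $D$.

By Eq. (4), we can choose $\Delta\ell$, the number of chambers, and a finite set $S$ of adsorption coefficients with the following property. When each chamber is assigned to its most likely $\gamma\in S$, the capture probabilities in one pass sum to at least $K-\eta$. These choices do not depend on $d$ or $q$.

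**Assembly.** We use three layers.

1. The first board has depth $d'=\lceil\sqrt d\rceil$, truncation radius $d^2$, scale $W_1=d^3Q$, and reference $\ln D_{\min}$. Its root holds both the inlet and the outlet.
2. Each of its terminals is the root of a second board of depth $d$ and scale $W_2=d^3W_1r^{d'}$. The reference of this board is the label of that terminal, clipped to $[\ln D_{\min},\ln D_{\max}]$.
3. Each terminal of a second board feeds a column with flow $q=dW_2r^d$.

At the first root, the outlet is chosen with probability $O(d^{-3})$ per visit. The same bound holds for returning to the first board from a second root. Each board is crossed within $d^2$ steps, up to an event of probability $O(1/d)$. At a final terminal, the column is entered immediately with probability $1-O(1/d)$. With probability $1-O(1/d)$, the molecule therefore follows two free walks and then enters a column.

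By Eq. (D1) for the first board, the reference of the second board converges to $\theta$ in probability. Applying Eq. (D1) again, the label of the column satisfies $\sqrt{\rho d}\,(\hat\theta-\theta)\Rightarrow Z$, uniformly over the range of $\theta$.

Take $\lfloor\delta\sqrt{\rho d}/\eta\rfloor$ disjoint windows of width $\eta/\sqrt{\rho d}$ in this range. For each window and each $\gamma\in S$, introduce one odorant with $\theta$ at the center of the window. Give its receptors the chambers assigned to $\gamma$ in all columns whose labels lie in that window. Then

$$
\sum_if_i\ge(1-o(1))\,(K-\eta)\,\frac{\mathbb P(|Z|\le\eta/2)}\eta\,\delta\sqrt{\rho d} .
$$

There are $O(d^4)$ columns, each of area $O(q)$, so $\ln(\gamma_{\max}A/Q)=d\ln r+O(\sqrt d)$. Choosing the largest admissible $d$ for each $\mathcal A$ gives

$$
\liminf_{\mathcal A\to\infty}\frac{C(\mathcal A)}{\sqrt{\ln\mathcal A}}\ge(K-\eta)\,\frac{\mathbb P(|Z|\le\eta/2)}\eta\,\delta\sqrt{\frac\rho{\ln r}} .
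$$

As $\eta\to0$ and $r\to1$, we have $\mathbb P(|Z|\le\eta/2)/\eta\to1/\sqrt{2\pi}$ and $\rho/\ln r\to1/2$. The right-hand side tends to $K\delta/\sqrt{4\pi}$, which proves Theorem 3. ∎

## Appendix E: Two odorants

Here $\delta=|\ln(D_1/D_2)|$, so $1+2\beta=\cosh(\delta/2)$. We write $\gamma_{\min}$ and $\gamma_{\max}$ for the smaller and larger adsorption coefficient.

**Lower bound on the error.** Fix $0<\tau<1/\beta$ and put $b=(1-\tau\beta)/(1+\beta)$. Then $0<b<1$ and $1-b=(b+\tau)\beta$. Define

$$
\Psi=(c_1^{-\tau}+c_2^{-\tau})^{-b/\tau},\qquad\alpha_k=\frac{c_k^{-\tau}}{c_1^{-\tau}+c_2^{-\tau}} .
$$

Differentiation gives $c_k\Psi_k=b\alpha_k\Psi$ and

$$
c_1^2\Psi_{11}=-b(b+\tau)\Psi\,\alpha_1(\beta+\alpha_2),\qquad c_1c_2\Psi_{12}=b(b+\tau)\Psi\,\alpha_1\alpha_2,
$$

with the symmetric formula for $\Psi_{22}$. Since $\alpha_1\alpha_2\le1/4$,

$$
(\beta+\alpha_1)(\beta+\alpha_2)=\beta(1+\beta)+\alpha_1\alpha_2\ge(1+2\beta)^2\alpha_1\alpha_2=\frac{(D_1+D_2)^2}{4D_1D_2}\,\alpha_1\alpha_2 .
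$$

Thus the matrices $\Psi_{kl}$ and $(D_k+D_l)\Psi_{kl}$ are both negative semidefinite.

For $\eta>0$, test the equation for $c_k$ with $\Psi_k(c_1+\eta,c_2+\eta)$, and add. The diffusion terms are nonpositive. Concavity at the inlet and the bound $\sum_k\gamma_kc_k\Psi_k\le\gamma_{\max}\Psi$ on the wall give

$$
\int(u_{\rm out}+\gamma_{\max}1_\Gamma)\,\Psi(c_1+\eta,c_2+\eta)\ge Q\,\Psi(1+\eta,1+\eta).
$$

Let $\underline c=\min(c_1,c_2)$ and $d\omega=(u_{\rm out}+\gamma_{\max}1_\Gamma)\,dS/Q$. This measure has mass at most $1+\mathcal A$. Since $\Psi$ is at most the $b$th power of its smaller argument, the limit $\eta\to0$ yields

$$
\int\underline c^{\,b}\,d\omega\ge2^{-b/\tau}.
$$

Suppose that $f_1,f_2\ge1-\epsilon$. By Eq. (A2),

$$
1-f_i=\frac1Q\int u_{\rm out}c_i+\int_\Gamma(1-n_i)p_i .
$$

Adding these and using $(1-n_1)+(1-n_2)\ge1$ gives $\int\underline c\,d\omega\le2\epsilon\gamma_{\max}/\gamma_{\min}$. Hölder's inequality now yields

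$$
\epsilon\ge\frac{\gamma_{\min}}{\gamma_{\max}}\,2^{-1-1/\tau}\,(1+\mathcal A)^{-(1-b)/b}.
$$

As $\tau\to0$, the exponent $(1-b)/b$ tends to $\beta$.

**Matching construction.** Fix $0<\mu<\beta$. Use one board of depth $d$ with $\theta_0$ midway between $\ln D_1$ and $\ln D_2$, so that $\vartheta=\pm\delta/2$. Give each terminal the absorbing area $MWr^d/\gamma_{\min}$.

Pipes carry the throughput from the root along the $x$ axis to the terminal $(d,0)$. It then passes through a chain of $d^2$ chambers, each of area $Q/\gamma_{\min}$, to the outlet. The odorant with $\vartheta>0$ owns this chain and the terminals with $\xi\ge0$. The other odorant owns the remaining terminals.

For either odorant, put $\lambda=(\mu+\frac12)\tanh\vartheta$ and

$$
V=r^{\mu(x+y-d)-\lambda\xi},\qquad V'=r^{(d-x-y)/2}.
$$

One step of the free walk multiplies the mean of $V$ by

$$
\frac{\mathbb E\cosh[(\mu+\frac12-\lambda Y)\ln r]}{\cosh(\frac12\ln r)}=1+\frac{(\ln r)^2}2\left[\frac{(\mu+\frac12)^2}{\cosh^2\vartheta}-\frac14\right]+O\left((\ln r)^4\right).
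$$

Since $1+2\mu<\cosh\vartheta$, we can fix $r>1$ so that this factor is below $1$. The factor for $V'$ is $1/\cosh(\frac12\ln r)$, which is also below $1$.

Set both functions to zero once the molecule leaves the board. They change by bounded factors between neighboring chambers. We can therefore fix $W/Q$ and $M$, independently of $d$, so large that both factors stay below some $\chi<1$ also along the pipes and at the terminals. The truncation has no effect during the first $d^2$ steps.

A molecule can miss its receptors only in the following three ways.

1. It visits a terminal of the other odorant within $d^2$ steps. There $V\ge1$, so the maximal inequality for supermartingales bounds this probability by $V(0,0)=r^{-\mu d}$.
2. It is still on the board after $d^2$ steps. There $V'\ge1$, so this has probability at most $r^{d/2}\chi^{d^2}$.
3. It crosses the whole chain, which has probability at most $2^{-d^2}$.

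The error is thus $O(r^{-\mu d})$, while $\gamma_{\max}A/Q=O(d^2r^d)$. The Lemma gives $\mathcal E(\mathcal A)\le\mathcal A^{-\mu+o(1)}$. Letting $\mu\to\beta$ proves Theorem 4. ∎
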